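\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Convergence Proof for Demixing\\ Structured Superpositions by Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence theorem of Soltani and Hegde for \textsc{Struct-DHT}, an algorithm that separates two block-sparse vectors from nonlinear observations of their superposition. We give a short, self-contained proof that tracks the errors on and off the true support separately. It needs no lemma on how much thresholding expands Euclidean distances, and it gives linear convergence for every step size that the theorem allows. The usual argument misses some of these step sizes, even with the optimal expansion constant. We obtain the stated noise term when the block length is at least logarithmic in the dimension. For shorter blocks we show that the stated term is false, and that the one we prove is optimal up to a constant.
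\end{abstract}

\section{Introduction}

In \emph{demixing}, one observes a mixture of two structured vectors and tries to recover both. Let $\Phi,\Psi$ be orthonormal bases of $\R^p$, and let $X\in\R^{n\times p}$ be a design matrix, typically with $n\ll p$. The observations are
\begin{equation}\label{model}
y=g\big(X(\Phi\theta_1+\Psi\theta_2)\big)+e,
\end{equation}
where the known link function $g$ acts entrywise and $e$ is noise. Each of $\theta_1,\theta_2$ has at most $s$ nonzero entries, arranged in blocks of length $b$.

Soltani and Hegde~\cite{SH} estimate $\theta=[\theta_1;\theta_2]$ by gradient descent with block hard thresholding. Their main result~\cite[Theorem 3.1]{SH} assumes that the restricted convexity and smoothness constants $m,M$ of the loss and the step size $\eta$ satisfy
\begin{equation}\label{range}
1\le \frac Mm\le\frac2{\sqrt3},\qquad \frac{0.5}{M}<\eta<\frac{1.5}{m}.
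\end{equation}
It asserts that, at noise level $\tau$, the iterates obey
\begin{equation}\label{stated}
\E\|t^{k+1}-\theta\|\le(2q)^k\|t^0-\theta\|+C\tau\sqrt{s/n}\quad(k\ge1),
\qquad q=2\sqrt{1+\eta^2M^2-2\eta m}.
\end{equation}
The proof is sketched in~\cite{SH} and again in~\cite{SHper}, with a reference to~\cite{SHfast} for the technique.

A complete proof must address two points. (i) The noise term does not grow with $k$, although \eqref{range} allows $2q>1$. Taking $t^0=\theta$, we see that the theorem asserts stability for \emph{all} step sizes in \eqref{range}. (ii) The supports of the iterates depend on the noise, so an estimate for a fixed support cannot be applied to them, as the sketch does.

In this note we settle (i) with two scalar inequalities, and (ii) with one exponential moment. This proves \eqref{stated} when $b=\Omega(\log(p/s))$, which is the regime where~\cite{SH} obtains $n=\mathcal O(s)$ samples, and for every $b$ when there is no noise. In general, $s$ must be replaced by a quantity of order $s+(s/b)\log(p/s)$. We prove the theorem in this form, and Proposition~\ref{lower} shows that the correction cannot be avoided.

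The shortest earlier argument that we know is the standard analysis of iterative hard thresholding~\cite{BD,BCDH}. Bahmani, Boufounos and Raj~\cite[Theorem 1]{BBR} give it for general losses and structured supports, and~\cite[Theorem 2.1]{CM} is a recent version. On the relevant coordinates, the gradient step multiplies the error by at most
\[
\delta=\max\{|1-\eta m|,\,|1-\eta M|\},
\]
and thresholding multiplies it by at most $2$. That argument is of about the same length as ours, but it settles (i) only for $\delta<1/2$, whereas \eqref{range} lets $\delta$ approach $\sqrt3-1\approx0.732$. With more work the factor $2$ can be lowered to $\sqrt3$~\cite{Fou}, and then to its optimal value $\varphi=(1+\sqrt5)/2$~\cite{SL,ZL}. This still requires $\delta<1/\varphi\approx0.618$; see, for example,~\cite[Theorem 4]{MZ}. We know of no earlier proof that covers all of \eqref{range}.

Our proof omits the bound on the expansion factor altogether. We borrow the comparison of dropped and wrongly retained coordinates from Foucart~\cite{Fou} (see also~\cite[Lemma 2.1]{ZL}). The splitting of the gradient step into a scalar multiple and a small remainder is also known~\cite{BBR,MZ}, as is the Gaussian averaging used for the noise~\cite{HKZ}. The new step is to keep the errors on and off the true support apart. Up to the small remainder, error passes from the second part to the first but never back, so a weighted maximum of the two contracts.

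\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $v_J$ for the vector $v$ with its entries outside $J$ set to zero. Each half of the coordinates of $\R^{2p}$ is divided into $p/b$ blocks of length $b$. Let $\cM$ be the family of index sets consisting of $s/b$ blocks from each half, and let $\cD$ be the set of vectors supported in a member of $\cM$. Fix $S\in\cM$ containing the support of $\theta$. Put
\begin{equation}\label{dim}
d=2s+\frac{2s}{b}\Big(1+\log\frac ps\Big),
\qquad\text{so that}\qquad
4^s|\cM|=4^s\binom{p/b}{s/b}^2\le\exp(d).
\end{equation}

As in~\cite{SH}, the link is differentiable with $0<\ell\le g'\le L$; for a decreasing link, change the signs of $g$, $y$ and $e$. Let $\Gamma=[\Phi\ \Psi]$, let $x_i^T$ be the rows of $X$, and let $\Theta'=g$. The loss and its derivatives are
\begin{gather*}
F(t)=\frac1n\sum_{i=1}^n\big(\Theta(x_i^T\Gamma t)-y_ix_i^T\Gamma t\big),\\
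\nabla F(t)=\tfrac1n\Gamma^TX^T\big(g(X\Gamma t)-y\big),\qquad
\nabla^2F(t)=\tfrac1n\Gamma^TX^T\operatorname{diag}\big(g'(X\Gamma t)\big)X\Gamma .
\end{gather*}

\begin{definition}
The loss $F$ has \emph{structured restricted strong convexity and smoothness (SRSC/SRSS)} with constants $0<m\le M$ if, for every $t$ and every union $J$ of three members of $\cM$, the principal submatrix $\nabla_J^2F(t)$ has all its eigenvalues in $[m,M]$.
\end{definition}

These are the constants $m_{6s},M_{6s}$ of~\cite{SH}, with the two-sided bound on the Hessian understood, as usual, as a bound on its eigenvalues.

We regard $X$ as fixed, conditioning on it if it is random. To record its scale, let $B$ be the least number such that $\|X\Gamma w\|^2\le Bn\|w\|^2$ whenever $w$ is supported in a union of two members of $\cM$. The formula for the Hessian gives $B\le M/\ell$, so this adds no assumption. For the normalized designs of Theorem~\ref{samples}, $B\le4$.

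The noise level $\tau$ is not defined in~\cite{SH}. In~\cite{SHfast} it bounds the subgaussian norm of the centered noise, which is independent of $X$. Accordingly, we assume that
\begin{equation}\label{noise}
\E\exp\langle u,e\rangle\le\exp(\tau^2\|u\|^2/2)\qquad\text{for all }u\in\R^n.
\end{equation}
Independent centered subgaussian entries satisfy this, up to an absolute factor in $\tau$.

\section{Algorithm and main theory}

Algorithm~\ref{alg} restates the method of~\cite{SH}. The set $R$ is found by keeping the $s/b$ blocks of largest norm in each half of $z$, with ties broken arbitrarily. The starting point is any element of $\cD$, and we condition on it if it is drawn at random. The sketch in~\cite{SH} also needs a sparse start, since it applies constants of order $6s$ to a set containing the support of $t^0$.

\begin{algorithm}[ht]
\caption{\textsc{Struct-DHT}~\cite{SH}}\label{alg}
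\begin{algorithmic}
\State \textbf{Inputs:} loss $F$, step size $\eta$, starting point $t^0\in\cD$
\For{$k=0,1,2,\dots$}
\State $z\gets t^k-\eta\nabla F(t^k)$
\State $t^{k+1}\gets z_R$, where $R\in\cM$ maximizes $\|z_R\|$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
In the setting of Section~\ref{prelim}, suppose that $F$ has SRSC/SRSS with constants $m,M$, and that \eqref{range} holds. Then there is a rate $0\le\rho\le\min\{2q,\,0.998\}$, depending only on $\eta m$ and $\eta M$, such that for all $k\ge1$,
\begin{equation}\label{bound}
\E\|t^{k+1}-\theta\|\le 2q\,\rho^k\,\|t^0-\theta\|+C\tau\sqrt{\frac dn},
\qquad C=\frac{7\eta\sqrt B}{1-\rho}.
\end{equation}
Since $2q\rho^k\le(2q)^k$, this gives \eqref{stated} with $d$ in place of $s$. If $b=\Omega(\log(p/s))$, then $d=\mathcal O(s)$ and \eqref{stated} itself holds.
\end{theorem}

\begin{proof}
Put
\[
\alpha=1-\frac{\eta(M+m)}2,\qquad
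\gamma=\frac{\eta(M-m)}2,\qquad
\rho=\max\Big\{\frac{4|\alpha|+\sqrt{20}\,\gamma}{3},\ |\alpha|+\sqrt{10}\,\gamma\Big\}.
\]
By \eqref{range}, we have $\sqrt3/4<\eta m<3/2$, $\ 1/2<\eta M<\sqrt3$ and $\gamma\le\frac34(\frac2{\sqrt3}-1)$. Hence $|\alpha|<0.617$ and $\gamma<0.117$, which gives $\rho<0.998$. Also $|\alpha|+\gamma=\delta\le q/2$, because $(1-\eta\lambda)^2\le1-2\eta m+\eta^2M^2$ for $\lambda\in\{m,M\}$. Thus $\rho\le\sqrt{10}\,\delta\le2q$.

Define the errors and the effective noise by
\[
h^k=t^k-\theta,\quad a_k=\|h^k_S\|,\quad \bar a_k=\|h^k_{S^c}\|,\qquad
\xi=-\eta\nabla F(\theta),\quad \nu=\max_{T\in\cM}\|\xi_{S\cup T}\|.
\]

\emph{Gradient step.} Let $z$ and $R$ be as in iteration $k$, and let $G(t)=(1-\alpha)t-\eta\nabla F(t)$. Then
\[
z=\theta+\alpha h^k+v,\qquad\text{where } v=G(t^k)-G(\theta)+\xi .
\]
Let $J$ be the union of $S$, $R$ and a member of $\cM$ supporting $t^k$. On $\R^J$, the map $t\mapsto G(t)_J$ has Jacobian $\eta\big(\frac{M+m}2I-\nabla_J^2F(t)\big)$, whose norm is at most $\gamma$. By the mean value inequality,
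\[
\|v_{S\cup R}\|\le\gamma\|h^k\|+\nu .
\]

\emph{Thresholding step.} The new error $z_R-\theta$ equals $z_{R\setminus S}$ off $S$, and $(z-\theta)_S-z_{S\setminus R}$ on $S$. The choice of $R$ gives $\|z_S\|\le\|z_R\|$, that is, $\|z_{S\setminus R}\|\le\|z_{R\setminus S}\|=\bar a_{k+1}$. By the triangle inequality,
\[
\bar a_{k+1}\le|\alpha|\bar a_k+\|v_{R\setminus S}\|,\qquad
a_{k+1}\le|\alpha|a_k+\|v_S\|+\bar a_{k+1}.
\]
Since $\|v_S\|+\|v_{R\setminus S}\|\le\sqrt2\,\|v_{S\cup R}\|$, we obtain
\begin{equation}\label{two}
\begin{aligned}
\bar a_{k+1}&\le|\alpha|\,\bar a_k+\gamma\|h^k\|+\nu,\\
a_{k+1}&\le|\alpha|(a_k+\bar a_k)+\sqrt2\,(\gamma\|h^k\|+\nu).
\end{aligned}
\end{equation}

\emph{Contraction.} Let $r_k=\max\{a_k/3,\ \bar a_k\}$. Then $a_k+\bar a_k\le4r_k$ and $\|h^k\|\le\sqrt{10}\,r_k$, so \eqref{two} gives
\[
r_{k+1}\le\rho\, r_k+\nu .
\]
Since $a_0,\bar a_0\le\|h^0\|$, it also gives $r_1\le\delta\|h^0\|+\nu$. Summing the geometric series and using $\sqrt{10}\,\delta\le2q$, we find that for every value of the noise,
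\begin{equation}\label{path}
\|h^{k+1}\|\le\sqrt{10}\,r_{k+1}\le2q\,\rho^k\|h^0\|+\frac{\sqrt{10}\,\nu}{1-\rho}.
\end{equation}

\emph{Noise.} We may assume $\tau>0$. Let $\sigma=\eta\tau\sqrt{B/n}$, fix $T\in\cM$, and let $Z$ be a standard Gaussian vector on the at most $4s$ coordinates of $S\cup T$, independent of $e$. Since $\langle Z,\xi\rangle=\frac\eta n\langle X\Gamma Z,e\rangle$, Fubini's theorem and \eqref{noise} give
\[
\E\exp\frac{\|\xi_{S\cup T}\|^2}{4\sigma^2}
=\E\exp\frac{\langle Z,\xi\rangle}{\sqrt2\,\sigma}
\le\E\exp\frac{\|Z\|^2}4\le4^s .
\]
Summing over $T$ and using \eqref{dim}, we get $\E\exp\big(\nu^2/(4\sigma^2)\big)\le\exp(d)$. Jensen's inequality gives $\E\nu\le2\sigma\sqrt d$. Taking expectations in \eqref{path} proves \eqref{bound}.
\end{proof}

Because $\rho<0.998$, the convergence is linear throughout \eqref{range}, including where $2q\ge1$. The usual recursion is also contained in \eqref{two}: using $a_k+\bar a_k\le\sqrt2\|h^k\|$ there gives Foucart's bound $\|h^{k+1}\|\le\sqrt3(\delta\|h^k\|+\nu)$. Blocks entered the proof only through the count \eqref{dim}. Hence \eqref{bound} holds for any family $\cM$ of supports of size at most $2s$, with $d=2s+\log|\cM|$.

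The remaining results are not used in the proof above. The first shows that the order of the noise term in \eqref{bound} cannot be improved. The same order is familiar from group-sparse linear regression~\cite{LPGT}. Below, $c$ denotes positive absolute constants.

\begin{proposition}\label{lower}
Let $g(x)=\ell x$, $\theta=0$, $e\sim N(0,\tau^2I)$ and $\eta=1$. Let $X$ be any design for which $F$ has SRSC/SRSS with $m=0.99$ and $M=1.01$. Then \eqref{range} holds, $2q<1$, and for every $t^0\in\cD$,
\[
\limsup_{k\to\infty}\E\|t^k-\theta\|\ge c\,\tau\sqrt{Bd/n}.
\]
\end{proposition}

\begin{proof}
Here $2q=4\sqrt{0.0401}<1$ and $z=(I-\nabla^2F)t^k+\xi$. For every $T\in\cM$ we have $\|t^{k+1}\|\ge\|z_T\|\ge\|\xi_T\|-0.01\|t^k\|$. The upper limit is therefore at least $W/2$, where $W=\E\max_{T\in\cM}\|\xi_T\|$.

The vector $\xi$ is centered Gaussian with covariance $\sigma_0^2\nabla^2F$, where $\sigma_0^2=\tau^2/(\ell n)\ge\tau^2B/(1.01n)$. Its coordinates have variance at least $0.99\sigma_0^2$, so any fixed $T$ gives
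\[
W\ge(2s)^{-1/2}\sum_{i\in T}\E|\xi_i|\ge c\,\sigma_0\sqrt s .
\]
Moreover, $\E(\xi_i-\xi_j)^2\ge\sigma_0^2$ for $i\ne j$. Sudakov's inequality~\cite[Section 7.4]{HDP} states that $N$ centered jointly Gaussian variables with this separation have expected maximum at least $c\,\sigma_0\sqrt{\log N}$. In each half, form $s/b$ disjoint groups of $\lfloor p/s\rfloor$ blocks, and let $T$ take from each group the block containing its largest coordinate. By Cauchy--Schwarz, $\|\xi_T\|$ is at least $(2s/b)^{-1/2}$ times the sum of these $2s/b$ maxima. Hence
\[
W\ge c\,\sigma_0\sqrt{(s/b)\log\lfloor p/s\rfloor}.
\]
The two bounds prove the claim, since $d\le6s+2(s/b)\log\lfloor p/s\rfloor$.
\end{proof}

For an explicit instance, let $p\ge(300s)^2$ be a power of two, and take $\Phi=I$, $\Psi$ a normalized Hadamard matrix, $\ell=1$ and $X=\sqrt p\,I$. Then $\|\nabla_J^2F-I\|\le3s/\sqrt p\le0.01$. With $s=b=1$ and $p\to\infty$, the upper limit of the error is at least $c\,\tau\sqrt{(\log p)/n}$, while $\eta$ and $q$ stay fixed. Thus \eqref{stated} cannot hold for all block lengths. The proof of the next theorem supplies Gaussian designs with $n\ll p$ that serve equally well.

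Sample complexity is the subject of a separate statement,~\cite[Theorem 3.2]{SH}. We record the standard argument, for which we claim no novelty, with an explicit sufficient condition on the link and the bases. Let $\varepsilon$ be the incoherence of the bases, that is, the supremum of $|\langle\Phi u,\Psi w\rangle|$ over $s$-sparse unit vectors $u,w$.

\begin{theorem}\label{samples}
Let the rows of $X$ be independent and isotropic, with subgaussian norm at most $K$. Suppose that $\sqrt3\,L(1+3\varepsilon)<2\ell(1-3\varepsilon)$. There is $C'=C'(K,\varepsilon,L/\ell)$ such that, if $n\ge C'd$, then with probability at least $1-2\exp(-d)$ the loss has SRSC/SRSS with $M/m\le2/\sqrt3$, and $B\le4$. In particular, $\mathcal O(s)$ samples suffice when $b=\Omega(\log(p/s))$.
\end{theorem}

\begin{proof}
By~\cite[Theorem 5.39]{Ver}, an $n\times r$ matrix with such rows has all its singular values within $C_K\sqrt r+u$ of $\sqrt n$, except with probability $2\exp(-c_Ku^2)$. Apply this with $u^2=4d/c_K$ to the restriction of $X$ to $\Gamma\R^J$, for each union $J$ of three members of $\cM$. There are at most $\exp(3d)$ such subspaces, each of dimension at most $6s$. So if $0<\zeta<1$ and $n\ge C_K'\zeta^{-2}d$, then with the stated probability
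\[
(1-\zeta)\|\Gamma w\|^2\le\tfrac1n\|X\Gamma w\|^2\le(1+\zeta)\|\Gamma w\|^2
\]
for all such $J$ and all $w\in\R^J$. Splitting each half of $w$ into three disjoint $s$-sparse pieces gives $\big|\|\Gamma w\|^2-\|w\|^2\big|\le3\varepsilon\|w\|^2$. Hence $B\le4$, and we may take $m=\ell(1-\zeta)(1-3\varepsilon)$ and $M=L(1+\zeta)(1+3\varepsilon)$. For small enough $\zeta$, the ratio $M/m$ is at most $2/\sqrt3$.
\end{proof}

\section{Numerical comparison}

Table~\ref{rates} evaluates the rates discussed above at the largest condition number allowed by \eqref{range}. The entries are values of the formulas, not simulations. A recursion gives a noise term that is uniform in $k$ only when its factor is below $1$. Near the middle of the range, the Euclidean arguments contract and can give a smaller factor than ours. The factor $2\delta$ exceeds $1$ at both ends of the range, and $\varphi\delta$ exceeds $1$ at the upper end. Only $\rho$ stays below $1$ throughout.

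\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\eta m$ & $0.45$ & $0.75$ & $1$ & $1.45$ & $\to1.5$\\
\midrule
$2q$, the stated rate~\cite{SH} & 2.433 & 2.000 & 2.309 & 3.802 & 4.000\\
$2\delta$, standard argument~\cite{BBR} & 1.100 & 0.500 & 0.309 & 1.349 & 1.464\\
$\varphi\delta$, optimal expansion constant~\cite{SL,ZL} & 0.890 & 0.405 & 0.250 & 1.091 & 1.184\\
$\rho$, Theorem~\ref{main} & 0.739 & 0.375 & 0.322 & 0.917 & 0.994\\
\bottomrule
\end{tabular}
\caption{Per-iteration factors for $M/m=2/\sqrt3$.}\label{rates}
\end{table}

\end{document}
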